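# On the worst-case behavior of a higher-order extrapolation primal–dual interior-point method for well-conditioned quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory-following interior-point method for a convex quadratic programming problem with $n$ positivity constraints decreases the barrier parameter by a constant factor in $O(\sqrt n)$ steps. The dependence of the exponent on the condition number $t>1$ of the Hessian is determined. Up to logarithmic factors, the worst-case number of extrapolation steps is $n^{\alpha(t)}$, where
$$\alpha(t)=\Bigl(2+\frac4\pi\arctan\frac1{\sqrt t}\Bigr)^{-1}\in\Bigl(\frac13,\frac12\Bigr).$$
The upper bound is attained by extrapolation of any order with backtracking on the barrier parameter. It follows from a sharp integrability estimate for the derivative of the barrier trajectory. The lower bound holds even if the order of each step is chosen freely, and a variant of it holds for arbitrary search directions.

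**Key words.** interior-point methods, extrapolation methods, iteration complexity, condition number, quadratic programming

**AMS subject classifications.** 90C20, 90C51, 90C60, 46E35

## 1 Introduction

This work concerns the number of steps taken by a primal–dual interior-point method on problems of the form
$$\operatorname*{minimize}_{x\in\mathbb R^n}\quad \tfrac12x^THx+c^Tx\qquad\text{subject to}\quad x\ge0,\tag{1}$$
where $H$ is symmetric positive definite with condition number at most $t$.

Such problems, generated for given $n$ and $t$, form a test set for the higher-order extrapolation method of Heeman and Forsgren [HF25]. Their method lost ground to Mehrotra's predictor–corrector method for the largest $t$ tested, and they propose errors from the linear systems as a possible cause. We ask what the conditioning does in exact arithmetic: how many extrapolation steps does it take to follow the barrier trajectory, as a function of $n$ and $t$?

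### 1.1 Notation

We write $w\triangleq(x,\lambda)$, and $e$ is the vector of ones. Products, quotients, powers, absolute values and inequalities of vectors are componentwise. A norm without subscript is the Euclidean norm or its induced matrix norm. The number $t>1$ is fixed, and the constants in $O$, $\Omega$ and $o$ depend on $t$ only. We set
$$\gamma\triangleq\frac{\sqrt t-1}{\sqrt t+1},\qquad \sigma^*\triangleq\frac2\pi\arctan\frac1{\sqrt t},\qquad r^*\triangleq2+2\sigma^*,\qquad\alpha\triangleq\frac1{r^*},$$
so that $0<\sigma^*<1/2$ and $\gamma=\tan(\pi/4-\pi\sigma^*/2)$.

### 1.2 Interior-point methods

The perturbed optimality conditions of (1) are
$$0=F^\mu(w)\triangleq\begin{pmatrix}Hx+c-\lambda\\ x\lambda-\mu e\end{pmatrix},\qquad w>0.$$
Their solutions $w(\mu)$, $\mu>0$, form the barrier trajectory, which will be followed in the neighborhood
$$\mathcal N(\mu)\triangleq\{w>0:\ \lambda=Hx+c,\ \|x\lambda-\mu e\|\le\mu/20\}.$$

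It is classical that $O(\sqrt n)$ iterations decrease $\mu$ by a constant factor [KMY89, MA89]. For (1) with $H$ an M-matrix, the exponent has been lowered to $1/3$ in [Vla25], which is the closest earlier result. Its proof uses the entrywise nonnegativity of the inverse to control, on average, the $3$-norm of the relative derivative of the trajectory.

For linear programming, a lower bound of order $n^{1/3}$ has been shown in [TY96], and further lower bounds are given in [DNT08, ABGJ18]. It is noted in [DST03, §1.7] that the problems of [TY96] are very ill-conditioned, and it is asked there whether a well-conditioned linear program can require a power of $n$. The lower bounds below settle the analogous question for (1), with conditioning measured by the Hessian.

### 1.3 Extrapolation methods

Given $w\in\mathcal N(\mu)$ and $\mu^+\in(0,\mu)$, the equation $F^{\mu^+}(\cdot)=(1-\theta)F^{\mu^+}(w)$ defines a curve through $w$. Let $w^p(\theta)$ be its Taylor polynomial of order $p\ge1$ at $\theta=0$. In the terminology of [HF25], $w^p(1)$ results from the extrapolation step, and $w^p(\theta)$ from a partial step. We call the step *admissible* if
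$$w^p(\theta)\in\mathcal N\bigl((1-\theta)\mu+\theta\mu^+\bigr)\quad\text{for all }\theta\in[0,1].$$

Locally, extrapolation gives any order of convergence below $p+1$ [HF25]. Globally, the exponent of $n$ in the bounds for power-series methods in [MAR90] decreases to $1/2$ as $p$ grows.

Here it is shown that $n^{\alpha+o(1)}$ admissible steps suffice to divide $\mu$ by four, and that this many can be necessary. The exponent $1/2$ is thereby improved for every finite $t$, without any condition on the signs of the entries of $H$. For example, $\alpha=3/8$ for $t=3$. To our knowledge, neither bound was previously known.

The upper bound follows the pattern of the higher-integrability argument for elliptic equations in [Mey63], in which a contraction is weighed against the norm of an operator on a scale of spaces. The number $2\sigma^*$ also occurs in that theory, as a Hölder exponent [PS72]. Our operator is $f\mapsto|f|$. It is known to be bounded on the Sobolev spaces of order $s\in(1,3/2)$ [BM91, Osw92], and we derive the explicit constant that is needed.

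Section 2 contains the estimate for the trajectory. It is related to the length of a step in section 3 and to the number of steps in section 4. The worst-case problems are constructed in section 5, and the lower bounds are proved in section 6.

## 2 Trajectories

Scaling the objective scales $\lambda$ and $\mu$ and preserves admissibility. The following normalization therefore loses no generality, and it is in force throughout.

**Assumption 1.** The eigenvalues of the symmetric matrix $H$ lie in $[1/\sqrt t,\sqrt t]$.

We use the variables of the modulus formulation of complementarity problems [Bok81], $u\triangleq x-\lambda$ and $v\triangleq x+\lambda$. They satisfy $v^2=u^2+4x\lambda$, and the equation $\lambda=Hx+c$ is equivalent to
$$u=Mv+d,\qquad M\triangleq(I-H)(I+H)^{-1},\quad d\triangleq-(I+M)c.\tag{2}$$
Assumption 1 states that $\|M\|\le\gamma$. Conversely, any symmetric $M$ with $\|M\|\le\gamma$ and any $d$ determine a problem (1) that satisfies it.

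Let $\mathcal D$ consist of the continuous, piecewise smooth functions on $\mathbb R$ that equal a single constant outside a bounded set. For $\sigma\in(0,1/2)$ and $s\triangleq1+\sigma$, define
$$[f]^2\triangleq\int|\xi|^{2\sigma}|\widehat{f'}(\xi)|^2\,d\xi=\frac{\Gamma(1+2\sigma)\sin\pi\sigma}{2\pi}\iint\frac{|f'(y)-f'(z)|^2}{|y-z|^{1+2\sigma}}\,dy\,dz,\tag{3}$$
where the Fourier transform is unitary. This is the Sobolev seminorm of order $s$. It is finite on $\mathcal D$, and its bilinear form is denoted by $\langle\cdot,\cdot\rangle$. For vector-valued functions, the squares are summed over the components.

Two published results will be used. By [BD11, eq. (5)], every $g\in C_c^\infty(0,\infty)$ satisfies
$$\int|\xi|^{2\sigma}|\hat g(\xi)|^2\,d\xi\ge\frac{\Gamma(\sigma+\frac12)^2}{\pi}\int g(y)^2y^{-2\sigma}\,dy.\tag{4}$$
By [MN17, Thm. 1], nonnegative compactly supported $g,h\in\mathcal D$ with $gh=0$ satisfy
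$$\langle g,h\rangle=\frac{\Gamma(1+2s)\sin\pi\sigma}{\pi}\iint\frac{g(y)h(z)}{|y-z|^{1+2s}}\,dy\,dz\ge0.\tag{5}$$

We first transfer (4) to order $s$ and to an interval. The use of a Möbius map for the latter purpose is known from fractional Hardy inequalities of lower order; see [LS10].

**Lemma 1.** *Let $f\in\mathcal D$ vanish outside the bounded interval $(y_0,y_1)$, and define $D$ on it by $1/D(y)=1/(y-y_0)+1/(y_1-y)$. Then*
$$[f]^2\ge C_s\int_{y_0}^{y_1} f^2D^{-2s},\qquad C_s\triangleq\frac{\Gamma(s+\frac12)^2}{\pi}.$$

*Proof.* Let $g\in C_c^\infty(0,\infty)$. Applying (4) to $g'$, followed by Hardy's inequality $\int (g')^2y^{-2\sigma}\ge(\sigma+\frac12)^2\int g^2y^{-2s}$, gives
$$[g]^2\ge C_s\int g^2y^{-2s}.$$

By dilation, mollification and Fatou's lemma, we may assume $f\in C_c^\infty(y_0,y_1)$. The map $\varphi(y)\triangleq(y_0+y_1y)/(1+y)$ takes $(0,\infty)$ onto $(y_0,y_1)$, and
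$$|\varphi(y)-\varphi(z)|^2=\varphi'(y)\varphi'(z)|y-z|^2,\qquad D(\varphi(y))=y\varphi'(y).$$
For complex $\zeta$ with $\operatorname{Re}\zeta>-1/2$, let
$$g_\zeta\triangleq(\varphi')^{1/2-\zeta}(f\circ\varphi),\qquad Q_\zeta(g)\triangleq\int|\xi|^{2\zeta}\hat g(\xi)\hat g(-\xi)\,d\xi.$$
For $\zeta\in(-1/2,0)$, the form $Q_\zeta(g)$ is a constant multiple of the Riesz energy $\iint g(y)g(z)|y-z|^{-1-2\zeta}$, so a change of variables gives $Q_\zeta(f)=Q_\zeta(g_\zeta)$. Both sides are analytic in $\zeta$, and hence $[f]=[g_s]$. Since $\int g_s^2y^{-2s}=\int f^2D^{-2s}$, the result follows. ∎

**Lemma 2.** *If $f\in\mathcal D$ has finitely many zeros, then*
$$[\,|f|\,]\le T_\sigma[f],\qquad T_\sigma\triangleq\tan\Bigl(\frac\pi4+\frac{\pi\sigma}2\Bigr).$$

*Proof.* Let $\chi\ge0$ be smooth, equal to one on $[-1,1]$ and positive exactly on $(-2,2)$. For large $R$, multiplication by $\chi(\cdot/R)$ changes both $f$ and $|f|$ by a constant multiple of $\chi(\cdot/R)-1$, whose seminorm tends to zero. It therefore suffices to treat the case in which $\{f\ne0\}$ is a finite union of disjoint bounded open intervals.

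Define $D$ on each of these intervals as in Lemma 1, and let $g$ and $h$ be the positive and negative parts of $f$. By (5), the restrictions of $|f|$ to different intervals have nonnegative inner products. Lemma 1 thus gives
$$[g]^2+[h]^2\ge C_s\int f^2D^{-2s}.\tag{6}$$

Let $y$ lie in one of the intervals, say $(y_0,y_1)$. If $z$ lies in another, then $D(z)$ is at most the distance from $z$ to $(y_0,y_1)$. Integrating over the other intervals and evaluating two beta integrals, we get
$$\int\frac{D(z)^{s-1/2}}{|y-z|^{1+2s}}\,dz\le\frac{\Gamma(s+\frac12)^2}{\Gamma(1+2s)}\Bigl((y-y_0)^{-s-\frac12}+(y_1-y)^{-s-\frac12}\Bigr)\le\frac{\Gamma(s+\frac12)^2}{\Gamma(1+2s)}D(y)^{-s-\frac12}.$$
Now insert
$$2g(y)h(z)\le g(y)^2\Bigl(\frac{D(z)}{D(y)}\Bigr)^{s-1/2}+h(z)^2\Bigl(\frac{D(y)}{D(z)}\Bigr)^{s-1/2}$$
in (5), on the set $\{g>0\}\times\{h>0\}$. Together with (6), this yields
$$2\langle g,h\rangle\le C_s\sin(\pi\sigma)\int f^2D^{-2s}\le\sin(\pi\sigma)\bigl([g]^2+[h]^2\bigr).$$
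Consequently,
$$[g+h]^2\le\frac{1+\sin\pi\sigma}{1-\sin\pi\sigma}\,[g-h]^2=T_\sigma^2[f]^2.\qquad∎$$

Since $\gamma T_{\sigma^*}=1$, the contraction in (2) outweighs this constant exactly when $\sigma<\sigma^*$. We apply this to the relative derivative of the trajectory,
$$\rho(\mu)\triangleq\frac{d\ln x(\mu)}{d\ln\mu}=e-\frac{d\ln\lambda(\mu)}{d\ln\mu}.$$

**Proposition 1.** *Let $r=2+2\sigma$ with $\sigma\in[\sigma^*/2,\sigma^*)$. Then, for all $\bar\mu>0$,*
$$\int_{\bar\mu/4}^{\bar\mu}\|\rho(\mu)\|_r^r\,\frac{d\mu}\mu=O\Bigl(\frac n{(r^*-r)^2}\Bigr).$$

*Proof.* Dividing $c$, $x$ and $\lambda$ by $\sqrt{\bar\mu}$, we may take $\bar\mu=1$. Fix $\psi\in C_c^\infty(\mathbb R)$ with $\psi(y)=y$ on $[-2,0]$, and parameterize the trajectory by $\mu=\exp\psi(y)$. Then $\sqrt\mu$ and all components of $x,\lambda,u,v$ are smooth members of $\mathcal D$.

As in the smoothing methods of [CM96], $v_i$ is an average of absolute values:
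$$v_i=\sqrt{u_i^2+4\mu}=\int|u_i-z\sqrt\mu|\,d\nu(z),\qquad d\nu(z)\triangleq\frac{2\,dz}{(z^2+4)^{3/2}}.$$
Here $\nu$ is a probability measure and $\int|z|\,d\nu=2$. By Sard's theorem applied to $u_i/\sqrt\mu$, the function $u_i-z\sqrt\mu$ has finitely many zeros for almost every $z$. Lemma 2 and Minkowski's inequality give $[v_i]\le T_\sigma([u_i]+2[\sqrt\mu])$. As $[u]\le\gamma[v]$ by (2),
$$(1-\gamma T_\sigma)[v]\le2T_\sigma\sqrt n\,[\sqrt\mu]=O(\sqrt n).$$
Since $1-\gamma T_\sigma=\gamma(T_{\sigma^*}-T_\sigma)\ge\gamma(\sigma^*-\sigma)$, it follows that
$$[x]^2+[\lambda]^2=O\bigl(n/(r^*-r)^2\bigr).\tag{7}$$

To pass to relative derivatives, we use positivity in the manner of Glaeser's inequality [Gla63]. For a smooth positive $f\in\mathcal D$, let
$$G_f(y)^2\triangleq\int|f'(y+z)-f'(y)|^2|z|^{-1-2\sigma}\,dz.$$
If $f'(y)\neq0$, put $h=-2f(y)/f'(y)$. By the Cauchy–Schwarz inequality,
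$$0<f(y+h)=-f(y)+\int_0^h\bigl(f'(y+z)-f'(y)\bigr)\,dz\le-f(y)+|h|^{1+\sigma}G_f(y).$$
Hence $f^2|f'/f|^r\le2^rG_f^2$ everywhere. For $y\in[-\ln4,0]$, the larger of $x_i$ and $\lambda_i$ is at least $1/2$, so
$$\min\{|\rho_i|,|1-\rho_i|\}^r\le32\bigl(G_{x_i}^2+G_{\lambda_i}^2\bigr).$$
Summing over $i$, integrating over $y$ and using (3) and (7) completes the proof. ∎

## 3 Extrapolation step

The length of an admissible step will be bounded from below in terms of
$$\Phi(\mu)\triangleq\|\rho(\mu)\|_4+\|e-\rho(\mu)\|_4\ge1.$$
The arguments are of a standard kind, and counting steps by an integral along the trajectory goes back to [SSZ91]. They are included to obtain constants that do not depend on $p$.

**Lemma 3.** *Let $w\in\mathcal N(\mu)$ and $\mu^+=(1-h)\mu$, where $0<h\le1/(50\Phi(\mu))$. Then the extrapolation step of every order is admissible.*

*Proof.* For $z\in\mathbb R^n$, consider the scaled Newton system
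$$\lambda b=H(xa),\qquad a+b=z.\tag{8}$$
Its first equation gives $\sum_ix_i\lambda_ia_ib_i\ge0$, so $\sum_ix_i\lambda_i(a_i^2+b_i^2)\le\sum_ix_i\lambda_iz_i^2$. At any point of $\mathcal N(\mu)$, the solution is therefore unique and
$$\max\{\|a\|,\|b\|\}\le1.1\|z\|.\tag{9}$$

We first compare $w$ with $w(\mu)$. Every positive vector of products $x\lambda$ determines a unique positive solution of $\lambda=Hx+c$. This solution minimizes a weighted barrier function and depends smoothly on the products. Move the products linearly to $\mu e$. The logarithmic derivatives then solve (8) with $\|z\|\le1/19$, so (9) gives
$$\|x(\mu)/x-e\|\le0.1,\qquad\|\lambda(\mu)/\lambda-e\|\le0.1.$$
The pair $\bigl(\rho\,x(\mu)/x,\ (e-\rho)\lambda(\mu)/\lambda\bigr)$ thus solves (8) at $w$ for a right-hand side within $0.1\Phi$ of $e$. By (9), both parts of the solution for $z=e$ have $4$-norm at most $2\Phi$.

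Write the two parts of $w^p(\theta)$ as $x(e+\sum_{q=1}^p\theta^qa_q)$ and $\lambda(e+\sum_{q=1}^p\theta^qb_q)$. The pair of vectors $(a_q,b_q)$ solves (8) with right-hand side
$$z_1=(1-h)\Bigl(\frac{\mu e}{x\lambda}-e\Bigr)-he,\qquad z_q=-\sum_{j=1}^{q-1}a_jb_{q-j}\quad(q\ge2).$$
For $m_q\triangleq\max\{\|a_q\|_4,\|b_q\|_4\}$, we obtain
$$m_1\le\frac{1.1}{19}+2h\Phi\le0.1,\qquad m_q\le1.1\sum_{j=1}^{q-1}m_jm_{q-j}.$$
Since $0.1+1.1\cdot0.15^2<0.15$, induction gives $\sum_{q\le p}m_q\le0.15$. In particular, $w^p(\theta)>0$ on $[0,1]$.

The equation $\lambda=Hx+c$ is preserved by (8), and
$$x^p(\theta)\lambda^p(\theta)=(1-\theta)x\lambda+\theta\mu^+e+x\lambda\sum_{j,q\le p,\ j+q>p}\theta^{j+q}a_jb_q.\tag{10}$$
The last term has norm at most $1.05\cdot0.15^2\,\theta\mu\le\theta\mu^+/20$, which proves admissibility. ∎

**Lemma 4.** *The function $1/\Phi$ is Lipschitz continuous in $\ln\mu$ with constant $1/2$, and $\Phi\le2\sqrt n$.*

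*Proof.* Let dots denote derivatives with respect to $\ln\mu$. From $\dot\lambda=H\dot x$ we get $\rho^T(e-\rho)\ge0$. Hence $\|\rho\|^2+\|e-\rho\|^2\le n$, which gives the second claim. With $z\triangleq\rho(e-\rho)$, we have
$$\ddot x-\dot x=x(\dot\rho-z),\qquad\ddot\lambda-\dot\lambda=\lambda(-\dot\rho-z).$$
The second vector is $H$ times the first, so their inner product is nonnegative. Thus $\|\dot\rho\|\le\|z\|\le\Phi^2/4$, and $|\dot\Phi|\le\Phi^2/2$ almost everywhere. ∎

## 4 Upper bound on number of extrapolation steps

The following algorithm first tries the decrease of the barrier parameter used in the experiments of [HF25], and backtracks if necessary. It requires no knowledge of $t$.

**Algorithm 1** (Extrapolation with backtracking on the barrier parameter).

1. *Input:* $p\ge1$, $\kappa\in(1,p+1)$, $w_0\in\mathcal N(\mu_0)$ and $\bar\mu\in(0,\mu_0/4]$.
2. *Initialization:* set $k=0$.
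3. *Iteration:* let $\mu_{k+1}$ be the first of the values
$$\min\{\mu_k^\kappa,\mu_k/4\},\quad(1-2^{-1})\mu_k,\quad(1-2^{-2})\mu_k,\quad\dots$$
for which the step of order $p$ from $w_k$ is admissible, and let $w_{k+1}$ result from that step. If $\mu_{k+1}>\bar\mu$, increase $k$ by one and repeat.
4. *Output:* $w_{k+1}\in\mathcal N(\mu_{k+1})$.

By Lemmas 3 and 4, an iteration has $O(\ln n)$ trials. They all use the same matrix factorization.

**Theorem 1.** *Under Assumption 1 and for $n\ge2$, Algorithm 1 terminates after*
$$O\bigl(n^\alpha(\ln n)^{2\alpha}\ln(\mu_0/\bar\mu)\bigr)$$
*iterations, uniformly in $p$ and $\kappa$.*

*Proof.* By Lemma 3, $\ln(\mu_k/\mu_{k+1})\ge1/(100\Phi(\mu_k))$. By Lemma 4, $\Phi\ge\Phi(\mu_k)/2$ within that logarithmic distance of $\mu_k$. Each iteration except the last therefore contributes at least $1/200$ to $\int_{\bar\mu}^{\mu_0}\Phi\,d\mu/\mu$.

For bounded $n$, the claim now follows from $\Phi\le2\sqrt n$. For large $n$, take $r=r^*-1/\ln n$ and note that $\Phi\le2\|\rho\|_r+n^{1/4}$. By Hölder's inequality and Proposition 1, the integral over any interval $[\mu/4,\mu]$ is
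$$O\bigl((n\ln^2n)^{1/r}\bigr)=O\bigl((n\ln^2n)^{\alpha}\bigr).$$
Summing over such intervals gives the result. ∎

## 5 Construction of worst-case problems

The problems have three blocks of variables. Two blocks of size $K$ carry a traveling wave, in which one constraint after another changes between active and inactive. The third block consists of many identical variables whose mean drives the wave. Repeated constraints are also used to steer the trajectory in [DNT08]; here the coupling has to respect the bound on the condition number.

Let $n$ be sufficiently large, and set
$$\delta\triangleq\frac12-\sigma^*-\frac1{\ln n}>0,\qquad K\triangleq\bigl\lfloor c_0(n/\ln n)^\alpha\bigr\rfloor,\qquad m\triangleq n-2K,$$
with $c_0\in(0,1)$ to be chosen. Then $K^2=o(m)$, and
$$\gamma^2-\tan^2\frac{\pi\delta}2\ge\frac\gamma{\ln n},\qquad K^{3-2\delta}=K^{r^*+2/\ln n}\le\frac{3c_0^{r^*}n}{\ln n}.\tag{11}$$

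Write $(1-\zeta)^\delta=\sum_k\ell_k\zeta^k$, with $\ell_k=0$ for $k<0$. Let $L$ be the lower triangular $K\times K$ matrix with entries $L_{jk}=\ell_{j-k}$.

**Lemma 5.** *The matrix $B\triangleq(L^T-L)(L^T+L)^{-1}$ is well defined, and $\|B\|\le\tan(\pi\delta/2)$.*

*Proof.* For $z\in\mathbb R^K$, let $Z(\zeta)\triangleq\sum_kz_k\zeta^k$, and let $J$ be the mean of $|1-\zeta|^{2\delta}|Z|^2$ over the unit circle. By Parseval's identity, $\|Lz\|^2\le J$ and $\|L^Tz\|^2\le J$.

The matrix $L^2$ is the Toeplitz matrix of $(1-\zeta)^{2\delta}$, so $z^TL^2z$ is the mean of $\operatorname{Re}\bigl((1-\zeta)^{2\delta}\bigr)|Z|^2$. Since $|\arg(1-\zeta)|\le\pi/2$,
$$2(L^Tz)^T(Lz)\ge2\cos(\pi\delta)J\ge\cos(\pi\delta)\bigl(\|Lz\|^2+\|L^Tz\|^2\bigr).$$
As $L$ is nonsingular, so is $L^T+L$. Moreover,
$$\|(L^T-L)z\|^2\le\frac{1-\cos\pi\delta}{1+\cos\pi\delta}\,\|(L^T+L)z\|^2,$$
which is the stated bound. ∎

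The profile $P$ of the wave is defined on the integers by $\sum_kP(k)\zeta^k=\zeta(1-\zeta)^{\delta-2}$, and between them by linear interpolation. It vanishes on $(-\infty,0]$, it has $P(1)=1$, and its second difference at $k$ is $\ell_k$. For $k\ge1$,
$$\frac{P(k+1)}{P(k)}=1+\frac{1-\delta}k,\qquad P(k)-P(k-1)=\prod_{i=1}^{k-1}\Bigl(1-\frac\delta i\Bigr)\le k^{-\delta}.$$
Thus $P$ is nondecreasing and $k^{1-\delta}\le P(k)\le2k^{1-\delta}$.

For $\tau\in[0,K+1]$, define $\xi(\tau),\eta(\tau)\in\mathbb R^K$ by
$$\xi_j(\tau)\triangleq P(\tau-j),\qquad\eta_j(\tau)\triangleq P(j-\tau).$$
These vectors are nonnegative and $\xi\eta=0$. Their second differences at $\tau=k\in\{1,\dots,K\}$ are the $k$th columns of $L^T$ and $L$, respectively. By the definition of $B$, the piecewise linear function $\xi-\eta-B(\xi+\eta)$ is therefore affine:
$$\xi(\tau)-\eta(\tau)=B\bigl(\xi(\tau)+\eta(\tau)\bigr)+g_0+\tau g_1.\tag{12}$$
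Evaluating at $\tau=0$ and $\tau=1$, where $\xi=0$, gives
$$\|g_0\|=O(K^{3/2-\delta}),\qquad\|g_1\|\le2\Bigl(\sum_{j\le K}j^{-2\delta}\Bigr)^{1/2}=O(K^{1/2-\delta}).\tag{13}$$

Partition vectors of $\mathbb R^n$ into blocks of sizes $K$, $K$ and $m$, marked by the superscripts $(1)$, $(2)$ and $(0)$. With an amplitude $A\ge1$ to be chosen, let
$$\tau(w)\triangleq(K+2)\Bigl(\frac{5\,e^Tv^{(0)}}{2m}-4\Bigr),\qquad G\triangleq\frac{5A(K+2)}{2m}\,g_1e^T.$$
The problem is defined by taking (2) to be
$$\begin{aligned}u^{(1)}-u^{(2)}&=B(v^{(1)}+v^{(2)})+2A\bigl(g_0+\tau(w)g_1\bigr),\\ u^{(1)}+u^{(2)}&=B^T(v^{(1)}-v^{(2)}),\\ u^{(0)}&=G^T(v^{(1)}-v^{(2)}).\end{aligned}\tag{14}$$

**Proposition 2.** *There are $A$ and $c_0$, depending only on $t$, such that for all large $n$, the problem defined by (14) satisfies Assumption 1 and has $\|d\|=O(\sqrt n)$. Moreover, every $w\ge0$ with $\lambda=Hx+c$ and $x\lambda\le2e$ has the following properties.*

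1. *If $\tau(w)\in[0,K+1]$, then $\|x^{(1)}-A\xi(\tau(w))\|\le A/8$.*
2. *If $x\lambda\le e/2$, then $\tau(w)<0$.*
3. *If $w\in\mathcal N(\mu)$ with $\mu\in[1/4,1]$, then $\tau(w)=(K+2)(5\sqrt\mu-4)+o(1)$.*

*Proof.* In the orthonormal coordinates $(v^{(1)}-v^{(2)})/\sqrt2$, $(v^{(1)}+v^{(2)})/\sqrt2$ and $v^{(0)}$, the matrix of (14) is
$$M=\begin{pmatrix}0&B&\sqrt2G\\B^T&0&0\\\sqrt2G^T&0&0\end{pmatrix}.$$
It is symmetric, and by Lemma 5 and (13),
$$\|M\|^2\le\|B\|^2+2\|G\|^2\le\tan^2(\pi\delta/2)+O(A^2K^{3-2\delta}/m).$$
The choice of $A$ below does not depend on $c_0$. Given $A$, (11) shows that $\|M\|\le\gamma$ for small enough $c_0$. Also, $\|d\|=\sqrt2A\|g_0-4(K+2)g_1\|=O(\sqrt n)$.

Let $z\triangleq\min\{x,\lambda\}$, so that $v=|u|+2z$. From $x\lambda\le2e$, we get $z_i\le\sqrt2$ and $z_iv_i\le4$.

For the first property, restrict all vectors to the blocks $(1)$ and $(2)$. At $\tau=\tau(w)$, put
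$$\bar u\triangleq A(\xi-\eta,\ \eta-\xi),\qquad\bar v\triangleq A(\xi+\eta,\ \xi+\eta)=|\bar u|.$$
By (12), these satisfy the first two equations of (14) with the same $\tau$. With $E\triangleq\|v-\bar v\|$, it follows that $\|u-\bar u\|\le\gamma E$, and hence
$$(1-\gamma)E\le2\|z\|.$$

We bound $z$ by dividing the components $i$ into three groups. Let $j$ be the position of $i$ in its block. If $|j-\tau|\ge1$, then $\bar v_i\ge A\lfloor|j-\tau|\rfloor^{1/2+\sigma^*}\ge A$, and each value of the floor occurs at most four times.

- At most four components have $|j-\tau|<1$. On these, $z$ has norm at most $3$.
- On the other components with $v_i\ge\bar v_i/2$, we have $z_i\le8/\bar v_i$. On these, $z$ has norm at most $16\sqrt\Sigma/A$, where $\Sigma\triangleq\sum_{k\ge1}k^{-1-2\sigma^*}<\infty$.
- On the remaining components, $|v_i-\bar v_i|\ge A/2$, so $z_i\le3|v_i-\bar v_i|/A$. On these, $z$ has norm at most $3E/A$.

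Thus
$$(1-\gamma)E\le6+32\sqrt\Sigma/A+6E/A.$$
For $A$ large in terms of $t$, this gives $E\le A/8$. Since $x=(u+v)/2$, the first property follows.

For the other two properties, the second equation of (14) gives
$$\|v^{(1)}-v^{(2)}\|\le\|u^{(1)}+u^{(2)}\|+2\|z^{(1)}-z^{(2)}\|\le\gamma\|v^{(1)}-v^{(2)}\|+2\sqrt{2K}.$$
By the third equation, $\|u^{(0)}\|^2=O(K)$. We now average $v_i/2=(x_i\lambda_i+u_i^2/4)^{1/2}$ over block $(0)$. If $x\lambda\le e/2$, the mean is at most $(1/2+O(K/m))^{1/2}<4/5$, so $\tau(w)<0$. If $w\in\mathcal N(\mu)$ with $\mu\in[1/4,1]$, the mean differs from $\sqrt\mu$ by at most
$$\frac2m\sum_i\bigl(|x_i\lambda_i-\mu|+u_i^2/4\bigr)=O(m^{-1/2}+K/m)=o(1/K),$$
which gives the third property. ∎

## 6 Lower bound on number of extrapolation steps

A polynomial of high degree might be expected to follow the wave through many positions. For an admissible Taylor polynomial, this is ruled out by extending it to complex $\theta$.

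**Lemma 6.** *For the problem of Proposition 2 with $n$ large, every admissible step of any order from $w\in\mathcal N(\mu)$, $\mu\in[4/5,1]$, satisfies $\mu-\mu^+\le144\ln n/K$.*

*Proof.* By the identity (10),
$$x_i^p(\theta)\lambda_i^p(\theta)=(1-\theta)x_i\lambda_i+\theta\mu^++\theta^{p+1}R_i(\theta),$$
where $R_i$ is a polynomial of degree at most $p-1$. Admissibility gives $|\theta^{p+1}R_i|\le\mu/10$ on $[0,1]$. Hence $|R_i|\le2^{p+1}\mu/10$ on $[1/2,1]$.

By Bernstein's inequality, a polynomial of degree at most $q$ that is bounded by one on $[-1,1]$ is bounded by $(2|\zeta|+1)^q$ at $\zeta\in\mathbb C$. Taking $\zeta=4\theta-3$, we obtain for complex $|\theta|\le1/18$ that
$$|\theta^{p+1}R_i(\theta)|\le18^{-p-1}\,9^{p-1}\,2^{p+1}\mu/10=\mu/810.$$
On this disk, therefore, $\mu/2\le|x_i^p\lambda_i^p|\le3\mu/2$.

Along $w^p(\theta)$, both (2) and $v^2=u^2+4x\lambda$ are polynomial identities. On the disk, they give
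$$\|v\|\le\|u\|+\sqrt{6n}\le\gamma\|v\|+O(\sqrt n).$$
Thus $|x_i^p|$ and $|\lambda_i^p|$ are $O(\sqrt n)$. With the lower bound on their product, this shows that $\ln|x_i^p|$ is harmonic on the disk and, for large $n$, bounded in absolute value by $\ln n$. By the interior gradient estimate for harmonic functions, its gradient is at most $72\ln n$ for $|\theta|\le1/36$. Consequently,
$$\ln x_i^p(\theta)\text{ varies by at most }1\text{ on }[0,\theta_0],\qquad\theta_0\triangleq\frac1{72\ln n}.\tag{15}$$

Suppose that $\mu-\mu^+>144\ln n/K$. The parameter $(1-\theta)\mu+\theta\mu^+$ then decreases by more than $2/K$ on $[0,\theta_0]$. By the third property in Proposition 2, $\tau(w^p(\theta))$ starts in $[K/3,K+3]$ and decreases by at least $4$. It therefore takes both values $j+1$ and $j$ for some $j\in\{1,\dots,K\}$. By the first property, $x_j^{(1)}\ge7A/8$ at the former and $x_j^{(1)}\le A/8$ at the latter. This contradicts (15). ∎

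For a problem and a point $w\in\mathcal N(\mu)$, consider the least number of consecutive admissible steps that bring the barrier parameter to at most $\mu/4$. The order and the length of every step may be chosen freely. Let $S(n,t)$ be the supremum of this number over all $\mu$, all $w$ and all problems (1) with $n$ variables and condition number at most $t$.

**Theorem 2.** *For every $t>1$, with $\alpha=\bigl(2+\frac4\pi\arctan\frac1{\sqrt t}\bigr)^{-1}$,*
$$S(n,t)=\Omega\bigl(n^\alpha(\ln n)^{-1-\alpha}\bigr)\qquad\text{and}\qquad S(n,t)=O\bigl(n^\alpha(\ln n)^{2\alpha}\bigr).$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, start the problem of Proposition 2 in $\mathcal N(1)$. By Lemma 6, at least $K/(720\ln n)$ steps are taken before the barrier parameter is below $4/5$. ∎

It follows that $r^*$ is the exact threshold in Proposition 1. A bound $O(n)$ for some $r\in(r^*,4]$ would give $S(n,t)=O(n^{1/r})$ by the proof of Theorem 1, in contradiction with Theorem 2.

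The same problems are hard for other search directions and for much wider neighborhoods.

**Theorem 3.** *For the problem of Proposition 2 with $n$ large, consider a continuous curve of points $w\ge0$ with $\lambda=Hx+c$ and $x\lambda\le2e$. If it starts in $\mathcal N(1)$ and ends at a point with $x\lambda\le e/2$, then its linear span has dimension at least $3K/4=\Omega\bigl((n/\ln n)^\alpha\bigr)$.*

*Proof.* By Proposition 2, $\tau$ starts above $K+1$ and ends below zero. For $k=1,\dots,K$, choose a point of the curve with $\tau=k+1$, and let $x^{(1)}/A$ at that point be the $k$th column of a matrix $Y$. Define $U$ by $U_{jk}=P(k+1-j)$. The first property gives, in the Frobenius norm, $\|Y-U\|_F^2\le K/64$.

The matrix $U^T$ is the lower triangular Toeplitz matrix of $(1-\zeta)^{\delta-2}$. Its inverse is that of $(1-\zeta)^{2-\delta}$, so $\|U^{-1}\|\le4$. Every unit vector $z$ in the null space of $Y$ thus has $\|(Y-U)z\|\ge1/4$. Summing the squares over an orthonormal basis shows that the null space has dimension at most $K/4$. Hence $Y$ has rank at least $3K/4$. ∎

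Suppose that a method moves, in each iteration, along a curve in an affine subspace of dimension $p$, and that it stays in the set of Theorem 3. It then needs at least $(3K/4-1)/p$ iterations, however the subspaces are found. In particular, this applies to a dual feasible method that goes from $\mathcal N(1)$ to $\mu=1/4$ while maintaining $\|F^\mu\|_\infty\le\mu$, the tolerance used in the experiments of [HF25].

## 7 Discussion and future research

The condition number affects the worst-case number of extrapolation steps already in exact arithmetic, and it does so through the exponent of $n$. The order of extrapolation, which governs the local rate of convergence, leaves this exponent unchanged. The exponent tends to $1/2$ as $t\to\infty$, and it exceeds $1/3$ however close $t>1$ is to one.

These are worst-case statements for fixed $t$, so they do not decide what caused the behavior observed on the random problems of [HF25]. They also concern trajectory following only: for fixed $t$, gradient projection solves (1) at a linear rate independent of $n$.

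The correct power of $\ln n$ in Theorem 2 remains open. The lower bounds restrict the whole curve along which a step is taken, and they use an upper bound on each complementarity product. It would be of interest to know whether a smaller exponent is possible if only the end point of a step is tested, or if the neighborhood bounds the products only from below.
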